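# A SHORT PROOF OF CONSISTENCY FOR DENSITY-BASED CALIBRATION WITH FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* Functional Density-Based Inverse Calibration (DBIC) predicts a real variable $Y$ from a curve $X$ by weighting the training values of $Y$ with an estimated Gaussian likelihood. A short, self-contained proof is given of the consistency theorem of Hernández, Biscay, Villa-Vialaneix and Talavera (2015) for this predictor. It needs neither uniform convergence theorems for kernel estimators nor perturbation bounds for eigenfunctions, and it dispenses with one of the original assumptions. Two provisos that are tacit in the original proof are made explicit and weakened. Counterexamples show that neither can be omitted.

*Key words and phrases:* Calibration, Consistency, Functional data, Gaussian process, Spectral truncation.

## 1. Introduction

In a calibration problem, an instrument responds to an unknown quantity $Y$ with a noisy signal $X$, and $Y$ has to be recovered with the help of a training sample (Osborne, 1991). In spectroscopy, $Y$ is a concentration and $X$ is a curve. Since physics describes the law of $X$ given $Y$, it is natural to estimate that law and invert it by Bayes' formula.

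Lwin and Maritz (1980) did this for scalar signals. The DBIC method (Hernández et al., 2011) does it for curves observed with Gaussian noise. Related plug-in rules for classifying curves are studied by Baíllo et al. (2011) and Dai et al. (2017).

The consistency of DBIC is Theorem 1 of Hernández et al. (2015), hereafter HBVT, and we know of no other proof. Their argument imports two uniform convergence theorems for kernel estimators (Rao, 1983; Yao, 2001), a bound for empirical covariances (Cardot et al., 1999) and perturbation bounds for individual eigenfunctions (Bosq, 1991). It then splits the error in the log-likelihood into five sums, which are estimated separately.

The aim of this paper is to give a simpler proof, based on three observations. First, the predictor uses the kernel smoother only at the $n$ design points, where a union bound and elementary moments suffice. Second, smoothing commutes with linear maps, so the bias in the likelihood vanishes by continuity, without any rate. Third, the estimated eigenelements enter only through a truncated inverse, which is a single Lipschitz function of the covariance.

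The Hilbert–Schmidt inequality behind the third observation is classical (Kittaneh, 1985), and its short proof is included. De Vito et al. (2014) and Giulini (2016) apply Lipschitz spectral functions to empirical operators in other problems. Bounds involving a single spectral gap go back to Davis and Kahan (1970), and Tran and Vishnoi (2025) obtain one for low-rank matrix inverses by contour integration.

The theorem of HBVT is not true word for word. Their proof restricts the new curve to a set of probability one, and it disregards the boundary effects of the smoother. We prove the theorem under weaker forms of both provisos, and without their Assumption (A12).

Section 2 presents the method and the results. Section 3, which is not needed for the proof, shows that the theorem fails if either proviso is omitted. Proofs are in the Appendix.

## 2. Functional Density-Based Inverse Calibration

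### Presentation of the method

Let $\mathcal X=L_2([a,b])$, and let $(x_i,y_i)_{i\le n}$ be independent copies of $(X,Y)$, where
$$X=r(Y)+e. \tag{2.1}$$
The real variable $Y$ has density $f_Y$ with support $\Omega_Y$. The noise $e$ is independent of $Y$ and has a centered Gaussian law $P_0$. Its covariance is $\Gamma=\sum_j\lambda_j\varphi_j\otimes\varphi_j$, with orthonormal $\varphi_j$ and $\lambda_1\ge\lambda_2\ge\dots>0$.

Put $r_j(y)=\langle r(y),\varphi_j\rangle$. When $r(y)$ is in the range of $\Gamma^{1/2}$, the law of $X$ given $Y=y$ has $P_0$-density (Grenander, 1981)
$$f(x|y)=\exp\sum_{j\ge1}\frac{r_j(y)}{\lambda_j}\Big(\langle x,\varphi_j\rangle-\frac{r_j(y)}2\Big). \tag{2.2}$$
The target is the regression function
$$\gamma(x)=\frac{E[Yf(x|Y)]}{f_X(x)},\qquad f_X(x)=E[f(x|Y)].$$

DBIC estimates it in three steps.

1. With a kernel $K$, a bandwidth $h$ and $K_h(t)=K(t/h)/h$, set
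$$\hat r(y_i)=\sum_lw_{il}x_l,\qquad w_{il}=\frac{K_h(y_l-y_i)}{\sum_mK_h(y_m-y_i)}. \tag{2.3}$$

2. Form the residuals $\hat e_i=x_i-\hat r(y_i)$ and the operator $\hat\Gamma=\frac1n\sum_i\hat e_i\otimes\hat e_i$. Let $(\hat\lambda_j,\hat\varphi_j)$ be its eigenelements, with the eigenvalues in decreasing order.

3. For an integer $p=p(n)$, put $\hat A_p=\sum_{j\le p}\hat\lambda_j^{-1}\hat\varphi_j\otimes\hat\varphi_j$ and
$$\hat f(x|y_i)=\exp\big\langle\hat A_p\hat r(y_i),\,x-\tfrac12\hat r(y_i)\big\rangle,\qquad \hat\gamma(x)=\frac{\sum_iy_i\hat f(x|y_i)}{\sum_i\hat f(x|y_i)}. \tag{2.4}$$

This is the estimator of HBVT in operator notation. It may be given any value when a denominator vanishes, an event whose probability will tend to zero. We also write $A_p=\sum_{j\le p}\lambda_j^{-1}\varphi_j\otimes\varphi_j$.

### Consistency

The assumptions keep the labels of HBVT, and all rates are expressed through
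$$\eta=n^{2c_1-1/2}.$$

**The conditional mean.** The first step uses the following assumptions.

- (A1) $f_Y$ and $r$ are $\mathcal C^k$ on $\Omega_Y$, for some $k\ge2$.
- (A2) $K$ is a compactly supported kernel of order $k$.
- (A3) $f_Y^{(k)}$ and $r^{(k)}$ are bounded on $\Omega_Y$.
- (A4) $h\asymp n^{-c_1}$, with $\frac1{4+2k}<c_1<\frac14$.
- (A5) $\inf_{\Omega_Y}f_Y>0$.
- (A7) $e$ is Gaussian.

As usual, $K$ is bounded, $\int K=1$ and $\int t^mK(t)\,dt=0$ for $1\le m<k$. After rescaling, it vanishes outside $[-1,1]$. The support $\Omega_Y$ is understood to be an interval or a finite union of intervals, and it is compact by (A5). In (A4), HBVT write $h=O(n^{-c_1})$ but use the exact order. Note that (A4) gives
$$\eta\asymp(\sqrt n\,h^2)^{-1}\to0,\qquad h^k=O(\eta).$$

Define
$$\mu(y)=E[K_h(Y-y)],\qquad \beta(y)=E[K_h(Y-y)\{r(Y)-r(y)\}],$$
and let $S_h$ be the set of points of $\Omega_Y$ within distance $h$ of its boundary. Taylor's formula, applied to $f_Y$ and to $f_Y(\cdot)\{r(\cdot)-r(y)\}$, gives
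$$\mu(y)=f_Y(y)+O(h^k),\qquad \|\beta(y)\|=O(h^k), \tag{2.5}$$
uniformly on $\Omega_Y\setminus S_h$. Lemmas 1 and 2 of HBVT take these expansions to hold on $S_h$ too. This is the first proviso, and we need only a weak consequence of it:

- (B) $\liminf_n\inf_{S_h}\mu>0$ and $\int_{S_h}\|\beta(y)\|^2dy=O(\eta)$.

Together, (2.5) and (B) give
$$\liminf_n\,\inf_{\Omega_Y}\mu>0,\qquad E\|\beta(Y)\|^2=O(\eta). \tag{2.6}$$

Two remarks can be made about (B). First, it is often automatic. Its first half holds as soon as
$$\int_{-s}^\infty K>0\quad\text{and}\quad\int_{-\infty}^sK>0\qquad\text{for all }s\ge0, \tag{2.7}$$
because on $S_h$ the value $\mu(y)$ is $f_Y(y)$ times one of these integrals, up to $O(h)$. Its second half holds if $c_1\ge1/10$, because $\|\beta\|=O(h)$ makes the integral $O(h^3)$. For $k\le3$, this covers every bandwidth allowed by (A4).

Second, the proofs use only (2.6), the support of $K_h$ and the bound $|K_h|\le C/h$. They therefore apply unchanged, for every $k$ and $c_1$, when boundary kernels (Gasser and Müller, 1979) are used to make (2.5) true on all of $\Omega_Y$.

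Split the smoother as $\hat r(y_i)=\bar r_i+\bar e_i$, and denote its bias by $b_i$:
$$\bar r_i=\sum_lw_{il}r(y_l),\qquad \bar e_i=\sum_lw_{il}e_l,\qquad b_i=\bar r_i-r(y_i).$$

**Proposition 1.** *Assume (A1)–(A5), (A7) and (B). There is a constant $C$ such that $\max_i\sum_l|w_{il}|\le C$ with probability tending to one. Moreover,*
$$\frac1n\sum_i\|b_i\|^2=O_P(\eta),\qquad \max_i\|\bar e_i\|^2=O_P(\eta).$$

**The covariance.** The second step needs no further assumption. Let $\|\cdot\|_{HS}$ denote the Hilbert–Schmidt norm.

**Proposition 2.** *Under the same assumptions, $\|\hat\Gamma-\Gamma\|_{HS}=O_P(\eta)$.*

**The conditional density.** Let $a_j=2\sqrt2/\min(\lambda_{j-1}-\lambda_j,\lambda_j-\lambda_{j+1})$, with $\lambda_0=\infty$. The third step uses the following assumptions.

- (A8) $\sum_j\sup_y|r_j(y)|/\sqrt{\lambda_j}<\infty$.
- (A9) The $\lambda_j$ are distinct.
- (A10) $p\to\infty$.
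- (A11) $\eta\,\lambda_p^{-1}\sum_{j\le p}a_j\to0$.

HBVT also assume (A12), namely that $p/\lambda_p^2=O(n^q)$ for some $0<q<\min(c_1k,\frac12-c_1)$. It will not be used.

The second proviso concerns $x$, since the series in (2.2) need not converge. Let $\mathcal X_0$ be the set of $x$ for which it converges uniformly in $y\in\Omega_Y$. By (A8), $\mathcal X_0$ contains every $x$ such that
$$\sum_j\sup_y|r_j(y)|\,|\langle x,\varphi_j\rangle|/\lambda_j<\infty. \tag{2.8}$$
These are the curves treated by the proof of HBVT; see their equation (6.7). The sum in (2.8) has finite $P_0$-expectation by (A8). Hence $\mathcal X_0$ has probability one under $P_0$, and so also under the law of $X$.

**Proposition 3.** *Under (A1)–(A5), (A7)–(A11) and (B), for every $x\in\mathcal X_0$, the function $\log f(x|\cdot)$ is bounded and*
$$\Delta_n:=\max_i\big|\log\hat f(x|y_i)-\log f(x|y_i)\big|=o_P(1).$$

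Consistency then follows from the law of large numbers.

**Theorem 1.** *Under (A1)–(A5), (A7)–(A11) and (B), for every $x\in\mathcal X_0$, we have $f_X(x)>0$ and $\hat\gamma(x)\to\gamma(x)$ in probability.*

## 3. A study of two counterexamples

Some condition like the first half of (B) is needed merely to define the estimator: a kernel supported in $[1/2,1]$ makes (2.3) equal to $0/0$ at the largest $y_i$. The two models below address the restriction on $x$ and the second half of (B). In both, $Y$ is uniform on $[0,1]$, $(\varphi_j)$ is an orthonormal basis, and $h=n^{-c_1}$ satisfies (A4).

**M1** (the series converges, but not uniformly). Take $k=2$, the uniform kernel and $\lambda_j=2^{-j^2}$. Let $\psi\not\equiv0$ be smooth and supported in $[1,2]$, with $0\le\psi\le1$. Set
$$r(y)=\sum_{m\ge1}2^{-m}\psi(2^my)\big(\sqrt{\lambda_{2m-1}}\,\varphi_{2m-1}+\sqrt{\lambda_{2m}}\,\varphi_{2m}\big),$$
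$$x=\sum_{m\ge1}4^m\big(\sqrt{\lambda_{2m-1}}\,\varphi_{2m-1}-\sqrt{\lambda_{2m}}\,\varphi_{2m}\big).$$
Let $p\to\infty$ sufficiently slowly through odd values. Here (B) holds.

**M2** (the boundary bias is too large). Take any $k\ge4$, any admissible $c_1<1/10$, and any kernel satisfying (A2) and (2.7). An example for $k=4$ is $\frac38(3-5t^2)$ on $[-1,1]$. Fix $\alpha\in(3c_1,\frac12-2c_1)$, put $n_m=2^{m^2}$, and set
$$\lambda_{2m}=16^{-m},\qquad\lambda_{2m-1}=16^{-m}(1+n_m^{-\alpha}),\qquad p=2m-1\ \text{ for }n_m\le n<n_{m+1}.$$
Let $\psi$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ near $1$. Set $r(y)=yv+\psi(y)u$, and take
$$v=\sum_{m\ge1}16^{-m}(\varphi_{2m-1}+\varphi_{2m}),\qquad u=\sum_{m\ge1}8^{-m}\varphi_{2m-1},\qquad x=\sum_{m\ge1}2^{-m}\varphi_{2m}.$$
Here $x$ satisfies (2.8).

**Proposition 4.** *Both models satisfy (A1)–(A5) and (A7)–(A12). In both, the series in (2.2) converges for every $y$ and $0<f_X(x)<\infty$, yet $\hat\gamma(x)$ does not converge to $\gamma(x)$ in probability.*

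Thus, for a fixed kernel satisfying (2.7), $c_1\ge1/10$ is exactly the range in which Theorem 1 holds with no further condition at the boundary.

## 4. Conclusion

The consistency of DBIC follows from moment bounds at the design points, one Lipschitz inequality and the law of large numbers. The proof also shows what the truncation level must satisfy. Assumption (A12) is superfluous, and (A9) and (A11) are used only through the single-gap condition $\eta=o\{\lambda_p(\lambda_p-\lambda_{p+1})\}$.

## 5. Appendix

Below, $c$ and $C$ are positive constants independent of $n$ and $i$, and $E'$ is expectation given $y_1,\dots,y_n$. By compactness, $Y$ and $f_Y$ are bounded, and $r$ is bounded and Lipschitz. Since $e$ is Gaussian, $E\|e\|^4<\infty$. Moment bounds are turned into $O_P$ bounds by Markov's inequality. Two textbook results are used.

- *Hoeffding's (1963) inequality.* An average of $n$ independent variables with values in $[-M,M]$ differs from its mean by more than $t$ with probability at most $2e^{-nt^2/(2M^2)}$.
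- *The min–max principle.* The $j$th eigenvalue of a positive compact operator $T$ is $\max_{\dim V=j}\min_{v\in V,\|v\|=1}\langle Tv,v\rangle$. In particular, $|\hat\lambda_j-\lambda_j|\le\|\hat\Gamma-\Gamma\|$.

### Proof of Proposition 1

*Weights.* Let $D_i=\frac1n\sum_lK_h(y_l-y_i)$ and $D_i^*=\frac1n\sum_l|K_h(y_l-y_i)|$. Given $y_i$, each is an average of independent terms bounded by $C/h$. The conditional mean of $D_i$ is $\mu(y_i)+O(1/(nh))$, which is at least $2c$ for large $n$ by (2.6). That of $D_i^*$ is bounded, because $f_Y$ is.

Let $G_n$ be the event that all $2n$ averages lie within $c$ of these means. It depends only on $y_1,\dots,y_n$, and Hoeffding's inequality gives $P(G_n^c)\le4ne^{-nh^2/C}\to0$. Since $w_{il}=K_h(y_l-y_i)/(nD_i)$, on $G_n$ we have
$$c\le D_i\le C,\qquad\sum_l|w_{il}|\le C,\qquad\sum_lw_{il}^2\le\frac C{nh}. \tag{5.1}$$

*Bias.* Write $b_i=N_i/D_i$, where $N_i=\frac1n\sum_{l\ne i}K_h(y_l-y_i)\{r(y_l)-r(y_i)\}$. Given $y_i$, these terms are independent with mean $\beta(y_i)$. They are bounded by $C$, because $r$ is Lipschitz. Adding variances,
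$$E\|N_i-\beta(y_i)\|^2\le C/n. \tag{5.2}$$
Thus $E\|N_i\|^2=O(\eta)$ by (2.6), and (5.1) gives $\frac1n\sum_i\|b_i\|^2=O_P(\eta)$.

*Noise.* Given $y_1,\dots,y_n$, the Gaussian vector $\bar e_i$ has the law of $(\sum_lw_{il}^2)^{1/2}e$. Hence, on $G_n$,
$$E'\|\bar e_i\|^4\le C/(nh)^2. \tag{5.3}$$
Summing over $i$ gives $E'\max_i\|\bar e_i\|^4\le C/(nh^2)=O(\eta^2)$. □

### Proof of Proposition 2

Work on $G_n$, where $\|b_i\|\le C$. Write $\hat e_i=U_i-\bar e_i$ with $U_i=e_i-b_i$, so that $E'\|U_i\|^4\le C$. By (5.3) and the Cauchy–Schwarz inequality,
$$E'\|\hat e_i\otimes\hat e_i-U_i\otimes U_i\|_{HS}\le E'\big(2\|U_i\|\|\bar e_i\|+\|\bar e_i\|^2\big)\le C(nh)^{-1/2}=O(\eta).$$
Given $y_1,\dots,y_n$, the operators $U_i\otimes U_i$ are independent, with means $\Gamma+b_i\otimes b_i$. Their average has Hilbert–Schmidt variance at most $C/n=O(\eta^2)$. Therefore
$$\Big\|\hat\Gamma-\Gamma-\frac1n\sum_ib_i\otimes b_i\Big\|_{HS}=O_P(\eta). \tag{5.4}$$
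Since $\|b_i\otimes b_i\|_{HS}=\|b_i\|^2$, Proposition 1 completes the proof. □

### Proof of Proposition 3

**Lemma 1.** *Let $\delta=\lambda_p-\lambda_{p+1}>0$. If $\|\hat\Gamma-\Gamma\|_{HS}\le\delta/3$, then $\hat\lambda_p>0$ and*
$$\|\hat A_p-A_p\|_{HS}\le\frac9{2\lambda_p\delta}\,\|\hat\Gamma-\Gamma\|_{HS}.$$

*Proof of Lemma 1:* Put $t=\lambda_p-\delta/3\ge2\lambda_p/3$. By the min–max principle, the first $p$ eigenvalues of either operator are at least $t$, and the others are at most $t-\delta/3$. Let $g(s)$ equal $1/s$ for $s\ge t$, vanish for $s\le t-\delta/3$, and be affine in between. Then $A_p=g(\Gamma)$ and $\hat A_p=g(\hat\Gamma)$, and $g$ is Lipschitz with constant $L=9/(2\lambda_p\delta)$.

Complete both families of eigenfunctions to orthonormal bases, using eigenvectors with eigenvalue zero. For all $j$ and $l$,
$$|\langle(\hat A_p-A_p)\varphi_j,\hat\varphi_l\rangle|=|g(\hat\lambda_l)-g(\lambda_j)|\,|\langle\varphi_j,\hat\varphi_l\rangle|\le L\,|\langle(\hat\Gamma-\Gamma)\varphi_j,\hat\varphi_l\rangle|.$$
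Square and sum over $j$ and $l$. □

*Proof of Proposition 3:* We compare both log-likelihoods with $\ell_i=\langle A_p\bar r_i,x-\bar r_i/2\rangle$.

*Removing the noise.* Since $a_p\ge1/\delta$, (A11) gives $\eta=o(\lambda_p\delta)$, and hence $\sqrt\eta=o(\lambda_p)$. Lemma 1 and Propositions 1 and 2 then yield
$$\|\hat A_p-A_p\|=o_P(1),\qquad\max_i\|A_p\bar e_i\|\le\lambda_p^{-1}\max_i\|\bar e_i\|=o_P(1).$$
Also $\max_i(\|\bar r_i\|+\|\bar e_i\|)=O_P(1)$. Thus, uniformly in $i$,
$$\log\hat f(x|y_i)-\ell_i=\big\langle(\hat A_p-A_p)\hat r(y_i),x-\tfrac12\hat r(y_i)\big\rangle+\big\langle A_p\bar e_i,x-\bar r_i-\tfrac12\bar e_i\big\rangle=o_P(1).$$

*Removing the smoothing and the truncation.* Consider the bounded Lipschitz maps
$$F_p(y)=\big(\langle A_pr(y),x\rangle,\ A_p^{1/2}r(y)\big)\in\mathbb R\times\mathcal X.$$
As $p\to\infty$, the second component converges uniformly by (A8), and then so does the first, because $x\in\mathcal X_0$. The limit $F$ is therefore bounded and uniformly continuous. With $Q(t,v)=t-\|v\|^2/2$, linearity gives
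$$\log f(x|y)=Q(F(y)),\qquad\ell_i=Q\Big(\sum_lw_{il}F_p(y_l)\Big).$$
In particular, $\log f(x|\cdot)$ is bounded. The weights $w_{il}$ sum to one and vanish when $|y_l-y_i|>h$. So, on $G_n$,
$$\max_i\Big\|\sum_lw_{il}F_p(y_l)-F(y_i)\Big\|\le C\sup_{|y'-y|\le h}\|F_p(y')-F(y)\|\to0.$$
As $Q$ is uniformly continuous on bounded sets, $\max_i|\ell_i-\log f(x|y_i)|=o_P(1)$. □

### Proof of Theorem 1

Since $Y$ and $\log f(x|\cdot)$ are bounded, $f_X(x)>0$ and, for $m=0,1$,
$$\Big|\frac1n\sum_iy_i^m\hat f(x|y_i)-\frac1n\sum_iy_i^mf(x|y_i)\Big|\le C(e^{\Delta_n}-1)=o_P(1).$$
By the law of large numbers, the second average tends to $E[Y^mf(x|Y)]$. Dividing the case $m=1$ by the case $m=0$ proves the theorem. □

### Proof of Proposition 4

This part plays no role in the proof of Theorem 1.

**Model M1.** Every termwise derivative of the series for $r$ converges uniformly, so $r$ is smooth. Assumption (A8) is immediate. The linear terms of (2.2) cancel in pairs, leaving
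$$\log f(x|y)=-\sum_m4^{-m}\psi(2^my)^2\in[-1,0].$$
Hence $\gamma(x)>0$.

Let $\gamma_p$ be defined like $\gamma$, with the series truncated at $p$. For $p=2m-1$, the truncated series is $2^m\psi(2^my)+O(1)$. Its exponential is bounded outside $[2^{-m},2^{1-m}]$, while its integral over that interval tends to infinity. Thus $\gamma_{2m-1}(x)\to0$.

For fixed $p$, the preceding proofs, with $F=F_p$, give $\hat\gamma(x)\to\gamma_p(x)$ in probability. If $p$ increases slowly enough through odd values, then (A11) and (A12) hold and $\hat\gamma(x)\to0$ in probability.

**Model M2.** For $n_m\le n<n_{m+1}$, we have $16^m=n^{o(1)}$ and $\sum_{j\le p}a_j\le n^{\alpha+o(1)}$. This gives (A11) and (A12), and the other assumptions are immediate.

From now on, let $n=n_m$ and $\lambda=16^{-m}$. Call a term *negligible* if it is $O_P(n^{-\epsilon})$ for some $\epsilon>0$. Such a term remains negligible when divided by a fixed power of $\lambda$. The bounds (5.1)–(5.4) used only the first half of (B), so they still hold. In particular, $\max_i\|\hat r(y_i)-r(y_i)\|=O_P(h+\sqrt\eta)$ is negligible.

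*The covariance.* Write $b_i=\tau_iv+\sigma_iu$ and $\beta=\beta_1v+\beta_2u$. As $\psi$ is constant near the endpoints, $\beta_2=O(h^k)$ on all of $[0,1]$. By (5.1) and (5.2), $\frac1n\sum_i\sigma_i^2=O_P(\eta^2)$.

On the other hand, $\beta_1(sh)=h\int_{-s}^1tK(t)\,dt$ for $0\le s\le1$, and by (2.7) this is not identically zero. Hence
$$\frac1n\sum_i\beta_1(y_i)^2=E[\beta_1(Y)^2]+O_P(n^{-1/2}),\qquad E[\beta_1(Y)^2]\ge ch^3\gg n^{-1/2}.$$
Put $\kappa=\frac1n\sum_i\tau_i^2$. By (5.1) and (5.2), $ch^3\le\kappa\le Ch^2$ with probability tending to one. Let $\Gamma_0$ be $\Gamma$ with $\lambda_{2m-1}$ replaced by $\lambda$. Then (5.4) gives
$$\hat\Gamma=\Gamma_0+\kappa(v\otimes v+R),$$
where $\|R\|_{HS}=O_P\{(\eta+n^{-\alpha})/h^3\}$ is negligible.

*The last retained eigenfunction.* Let $z=(\varphi_{2m-1}+\varphi_{2m})/\sqrt2$ and $z'=(\varphi_{2m-1}-\varphi_{2m})/\sqrt2$. Then $\langle v,z\rangle=\sqrt2\lambda$, $\langle v,z'\rangle=0$ and $\|v\|\le1$.

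Since $\hat\Gamma-\Gamma_0$ is negligible, so are $\hat\lambda_p-\lambda$ and $(\Gamma_0-\lambda)\hat\varphi_p$. On $\{z,z'\}^\perp$, the eigenvalues of $\Gamma_0-\lambda$ exceed $\lambda/2$ in absolute value. The component of $\hat\varphi_p$ in that subspace is therefore negligible.

Now take a unit vector $w+tz$, with $w\in\operatorname{span}(\varphi_1,\dots,\varphi_{p-1})$. Once $2\kappa\le\lambda$, the quadratic form of $\Gamma_0-\lambda+\kappa v\otimes v$ at this vector is at least
$$\lambda\|w\|^2+\kappa(t^2\lambda^2-\|w\|^2)\ge\kappa\lambda^2.$$
By the min–max principle, $\hat\lambda_p-\lambda\ge\kappa(\lambda^2-\|R\|)$. The identity
$$(\hat\lambda_p-\lambda)\langle\hat\varphi_p,z'\rangle=\kappa\langle\hat\varphi_p,Rz'\rangle$$
then shows that $\langle\hat\varphi_p,z'\rangle$ is negligible. Thus $\hat\varphi_p=\pm z$ up to a negligible term.

*The limit.* Lemma 1 at index $p-1$, where the gap exceeds $\lambda$, now shows that $\hat A_p-A_{p-1}-\lambda^{-1}z\otimes z$ is negligible. Direct substitution gives
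$$\lambda^{-1}\langle r(y),z\rangle\,\langle x-r(y)/2,z\rangle=\psi(y)/2+O(2^{-m}).$$
Consequently, $\log\hat f(x|y_i)=\log f(x|y_i)+\psi(y_i)/2+o_P(1)$ uniformly in $i$. Along $n=n_m$, in probability,
$$\hat\gamma(x)\to\frac{\int_0^1y\,e^{\psi(y)/2}f(x|y)\,dy}{\int_0^1e^{\psi(y)/2}f(x|y)\,dy}.$$
This limit exceeds $\gamma(x)$, because reweighting a positive density by a nondecreasing, nonconstant continuous function strictly raises its mean. □
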